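\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cond}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Brownian Motion Is the Worst Martingale Noise\\ for Mean Square Error and Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random signal of finite energy, chosen without feedback, is observed in continuous time in martingale noise with variance rate at most one. The noise may jump and may depend on the signal. It is shown that, for every distribution of the signal, Brownian noise maximizes the minimum mean square error and minimizes the mutual information. A single estimator guarantees the Brownian error against all such noises, and every code can be decoded with at most twice its error probability in white Gaussian noise. For finitely many hypotheses, we characterize the convex $C^2$ payoffs $\Phi$ of polynomial growth for which Brownian noise is always least favorable. With two hypotheses, the criterion is that $\Phi$ is affine or $(\Phi'')^{-1/3}$ is concave. The function $1/(1+x)$ of Hajek's maximal inequality is a borderline case.
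\end{abstract}

\section{Introduction}

We use standard semimartingale calculus \cite{JS,Protter}. Processes are indexed by a finite interval $[0,T]$, and the filtration $(\F_t)$ satisfies the usual conditions. The probability space is enlarged whenever extra randomness is needed. The norm of $L^2([0,T];\R^d)$ is written $\|\cdot\|$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The following condition describes a signal $h$ observed in a noise $M$ about which only the drift and a variance bound are known.

\begin{cond}\label{cond.noise}
$Y_t=\int_0^t h_s\,ds+M_t$, where $h$ is an $\F_0$-measurable random element of $L^2([0,T];\R^d)$, $M$ is a c\`adl\`ag square integrable martingale in $\R^d$ with $M_0=0$, and $[u\cdot M,u\cdot M]_t-|u|^2t$ is a supermartingale for every $u\in\R^d$.
\end{cond}

The last requirement says that $d\langle M,M\rangle_t=C_t\,dt$ with $0\preceq C_t\preceq I$. The noise can be chosen by an adversary who knows the whole signal and the past of the observation. The signal does not depend on the observation, so there is no feedback.

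For $d=1$ and $h\equiv-\mu<0$, Hajek \cite{Hajek} asked how high such an adversary can push $Y$. Over an infinite horizon, the largest probability of reaching $a>0$ is $1/(1+\mu a)$, and it is attained by a process that makes one big jump. Brownian noise gives only $e^{-2\mu a}$. By this measure, Brownian motion is a mild member of the class.

This paper asks how much the same adversary can hide from an observer of the path of $Y$. Let $W$ be a standard Brownian motion in $\R^d$, independent of $\F_0$, and let
$$Y^\circ_t=\int_0^t h_s\,ds+W_t .$$
The observer is interested in an $\F_0$-measurable random variable $U$, such as a message or a functional of the signal. Write $\mmse(U|Y)=E|U-E[U|Y]|^2$, and write $I(U;Y)$ for mutual information. Throughout, $\HH$ is a real separable Hilbert space.

\begin{theorem}\label{thm.main}
Suppose $Y$ satisfies Condition \ref{cond.noise} and $U$ is $\F_0$-measurable.\\
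(a) If $U$ takes values in $\HH$ and $E|U|^2<\infty$, then
\begin{equation}\label{eq.mmse}
\mmse(U|Y)\le E|U-G(Y)|^2\le\mmse(U|Y^\circ),
\end{equation}
where $G$ is a measurable function of the path that depends only on the law of $(U,h)$.\\
(b) For $U$ with values in any measurable space,
\begin{equation}\label{eq.info}
I(U;Y)\ge I(U;Y^\circ).
\end{equation}
(c) Suppose $d=1$, $U\in\{0,1\}$ is not constant, and $h=h^U$ for deterministic signals $h^0,h^1$ that differ almost everywhere. Then equality holds in \eqref{eq.info} if and only if $M$ is a standard $(\F_t)$-Brownian motion.
\end{theorem}

Results of this kind are classical for Gaussian signals. For general signals they are false in discrete time; see Section \ref{sec.related}. Theorem \ref{thm.main} places no restriction on the law of the signal. It therefore covers nonlinear filtering, smoothing and prediction, and in each of these problems $G$ and Brownian noise form a saddle point.

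Procedures designed for white Gaussian noise can also be converted to work under Condition \ref{cond.noise}.

\begin{corollary}\label{cor.main}
(a) For every bounded measurable $\HH$-valued estimator $g$ there is a measurable estimator $G$ such that
$$E|G(Y)-z|^2\le E|g(Y^\circ)-z|^2$$
for every deterministic signal $h$, every $z\in\HH$, and every noise allowed by Condition \ref{cond.noise}.\\
(b) Suppose $U$ is $\F_0$-measurable and takes finitely many values. Let $P_e$ be the smallest probability of error in guessing $U$ from $Y^\circ$. There is a randomized decoder, depending only on the law of $(U,h)$, whose probability of error is at most $2P_e-P_e^2$ for every noise allowed by Condition \ref{cond.noise}.
\end{corollary}

By (a), the minimax quadratic risk for a bounded parameter, over any set of signals, is unchanged when Gaussian white noise is replaced by the whole class. By (b), the class has the same capacity and error exponents as the white Gaussian channel without feedback, for average error probability and under any constraint on the codewords.

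The bound in (b) cannot be replaced by $P_e$, as Example 1 below shows. So Brownian noise is not the worst for every purpose, and it is natural to ask exactly when it is.

Let $U\in\{1,\dots,m\}$, and let $\pi$ and $\pi^\circ$ be its conditional distributions given $Y$ and given $Y^\circ$. They lie in the simplex $S$ of probability vectors, which has relative interior $S_+$ and tangent space $S_0=\{w\in\R^m:\sum_i w_i=0\}$. The optimal expected reward in a decision problem about $U$ has the form $E\Phi(\pi)$ with $\Phi$ convex. By a \emph{payoff} we mean a convex, lower semicontinuous $\Phi:S\to(-\infty,\infty]$ that is $C^2$ on $S_+$ and satisfies $\Phi(q)\le K(\min_i q_i)^{-K}$ there, for some $K$. Its Taylor remainder is
$$D(q,p)=\Phi(q)-\Phi(p)-\Phi'(p)(q-p).$$
Say that Brownian noise is \emph{least favorable for $\Phi$ in dimension $d$} if $E\Phi(\pi)\ge E\Phi(\pi^\circ)$ for every $T$, every $Y$ satisfying Condition \ref{cond.noise}, and every $\F_0$-measurable $U\in\{1,\dots,m\}$.

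\begin{cond}\label{cond.payoff}
For every $p\in S_+$ and every linear map $v:\R^d\to S_0$ there are positive semidefinite $d\times d$ matrices $B_1,\dots,B_m$ such that, with $H=\Phi''(p)$,
\begin{gather}
\sum_i p_i\tr B_i\le\tfrac12\tr(v^\top Hv),\label{eq.cond1}\\
D(q,p)\ge(vx)^\top H(q-p)-\sum_i q_i\,x^\top B_ix\qquad(q\in S_+,\ x\in\R^d).\label{eq.cond2}
\end{gather}
\end{cond}

\begin{theorem}\label{thm.char}
Let $\Phi$ be a payoff and let $d\ge1$.\\
(a) Brownian noise is least favorable for $\Phi$ in dimension $d$ if and only if Condition \ref{cond.payoff} holds.\\
(b) Suppose $m=2$, and regard $\Phi$ as a function on $[0,1]$. Then Condition \ref{cond.payoff} holds if and only if, on $(0,1)$, either $\Phi$ is affine, or $\Phi''>0$ and $(\Phi'')^{-1/3}$ is concave.
\end{theorem}

For Hajek's function $1/(1+\gamma x)$, the function $(\Phi'')^{-1/3}$ is affine. Thus it lies on the boundary of the class in (b), and it is used in the proofs of both theorems. One consequence of (b) is that Brownian noise minimizes the R\'enyi divergence of order $\alpha>0$ between the observation laws, for all pairs of signal distributions, exactly when $\alpha\le2$.

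Section \ref{sec.jump} constructs the noises that beat Brownian motion when Condition \ref{cond.payoff} fails. Section \ref{sec.transfer} proves Theorem \ref{thm.main} and Corollary \ref{cor.main}, and Section \ref{sec.char} completes the proof of Theorem \ref{thm.char}. Section \ref{sec.discrete} treats discrete time and Poisson channels. Section \ref{sec.discussion} discusses the hypotheses and open questions, and Section \ref{sec.related} describes earlier work and the sources of the methods.

\section{The jump construction}\label{sec.jump}

The adversary in this section takes a fraction of the variance away from Brownian motion and spends it on jumps whose rates depend on $U$.

Fix $p\in S_+$ and an $m\times d$ matrix $v$ with columns in $S_0$. Write its $i$th row as $p_iu_i^\top$, so that $\sum_ip_iu_i=0$. Take finitely many triples $(\lambda_j,q^j,x_j)\in(0,\infty)\times S_+\times\R^d$ such that
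\begin{equation}\label{eq.budget}
\sum_j\lambda_jq^j_i\,x_jx_j^\top\preceq p_iI\qquad(1\le i\le m),
\end{equation}
and let $0\le\beta<1$. Let $U$ have law $p$. Given $U=i$, let $\widetilde W$ be a standard Brownian motion and let $N^j$ be Poisson processes with rates $r_{ij}=\beta\lambda_jq^j_i/p_i$, all independent. Define
\begin{equation}\label{eq.construction}
Y_t=u_Ut+\sqrt{1-\beta}\,\widetilde W_t+\sum_jx_j(N^j_t-r_{Uj}t).
\end{equation}
By \eqref{eq.budget}, $Y$ satisfies Condition \ref{cond.noise} with $h\equiv u_U$. For $\beta=0$ the noise is Brownian.

\begin{lemma}\label{lem.expansion}
Let $\Phi$ be a payoff, $H=\Phi''(p)$, and $w=\sum_j\lambda_j(q^j-p)x_j^\top$. As $T\to0$,
$$E\Phi(\pi)\le\Phi(p)+T\left\{\beta\sum_j\lambda_jD(q^j,p)+\frac{\tr\big((v-\beta w)^\top H(v-\beta w)\big)}{2(1-\beta)}\right\}+o(T),$$
with equality if $\beta=0$.
\end{lemma}

\begin{proof}
Put $b_i=u_i-\sum_jr_{ij}x_j$ and $Z_t=b_Ut+\sqrt{1-\beta}\,\widetilde W_t$. Let $\hat\pi$ be the conditional law of $U$ given $Z$ and all the $N^j$. These processes determine $Y$, so Jensen's inequality gives
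$$E\Phi(\pi)\le E\Phi(\hat\pi)=\Phi(p)+ED(\hat\pi,p),$$
with equality if $\beta=0$. By Bayes' formula, $\hat\pi=\rho(\zeta)$, where
$$\rho_i(\zeta)=\frac{p_ie^{\zeta_i}}{\sum_lp_le^{\zeta_l}},\qquad
\zeta_i=\frac{b_i\cdot Z_T}{1-\beta}-\kappa_iT+\sum_jN^j_T\log\frac{q^j_i}{p_i},$$
and the $\kappa_i$ are constants. The function $F(\zeta)=D(\rho(\zeta),p)$ is $C^2$, and both $F$ and its gradient vanish at zero. Together with the growth bound on $\Phi$, this gives $0\le F(\zeta)\le K_1|\zeta|^2e^{K_1|\zeta|}$ for some $K_1$.

Split $EF(\zeta)$ according to the number of jumps in $[0,T]$. Two or more jumps contribute $O(T^2)$. A single jump of type $j$ has probability $\beta\lambda_jT+o(T)$, and the conditional mean of $F(\zeta)$ on that event tends to $D(q^j,p)$. If there is no jump, then $\zeta_i=\sqrt{T/(1-\beta)}\;b_i\cdot\xi+O(T)$, with $\xi$ standard normal. The $i$th row of $v-\beta w$ is $p_i(b_i-\sum_lp_lb_l)^\top$, so
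$$\rho'(0)\zeta=\sqrt{T/(1-\beta)}\,(v-\beta w)\xi+O(T).$$
Taylor's formula and dominated convergence now give the trace term.
\end{proof}

\paragraph{Example 1: A single big jump.}
The simplest noise of this kind spends all of its variance on one jump, as in \cite{Hajek}. Let $d=1$, let $U=\pm1$ with equal probabilities, and let $h\equiv\mu U$. With $\tau$ exponential of rate $\mu^2$ and independent of $U$, set
$$Y_t=\begin{cases}0,&t<\tau,\\ U\big(\mu^{-1}+\mu(t-\tau)\big),&t\ge\tau.\end{cases}$$
Then $M_t=(U/\mu)\big(1_{\{\tau\le t\}}-\mu^2(t\wedge\tau)\big)$ and $\langle M,M\rangle_t=t\wedge\tau$, so Condition \ref{cond.noise} holds. The smallest probability of error is $\frac12e^{-\mu^2T}$, while in Brownian noise it is $P\{W_1>\mu\sqrt T\}$. For $\mu^2T=1$ these are about $0.184$ and $0.159$.

\paragraph{Example 2: Necessity of Condition \ref{cond.payoff}.}
Suppose Brownian noise is least favorable for $\Phi$ in dimension $d$. Fix $p$ and $v$, and put
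$$\psi(q,x)=(vx)^\top H(q-p)-D(q,p).$$
The expression in braces in Lemma \ref{lem.expansion} must be smallest at $\beta=0$. Its right derivative there is therefore nonnegative. This says that
\begin{equation}\label{eq.primal}
\sum_j\lambda_j\psi(q^j,x_j)\le\tfrac12\tr(v^\top Hv)
\end{equation}
for every family satisfying \eqref{eq.budget}.

For an $m$-tuple $A=(A_i)$ of positive semidefinite matrices, let $\Gamma(A)$ be the supremum of $\sum_j\lambda_j\psi(q^j,x_j)$ over finite families with $\sum_j\lambda_jq^j_ix_jx_j^\top\preceq A_i$ for all $i$. The empty family is allowed. The function $\Gamma$ is nonnegative, monotone, superadditive and positively homogeneous. By \eqref{eq.primal}, it is at most $\frac12\tr(v^\top Hv)$ at the interior point $A^*=(p_iI)$. Hence $\Gamma$ is finite and concave, and it has a supergradient $(B_i)$ at $A^*$. By homogeneity,
$$\Gamma(A)\le\sum_i\tr(B_iA_i),\qquad\text{with equality at }A=A^*.$$
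Since $\Gamma\ge0$, each $B_i$ is positive semidefinite. The equality at $A^*$ gives \eqref{eq.cond1}, and the choice $A_i=q_ixx^\top$ gives \eqref{eq.cond2}. This proves the ``only if'' half of Theorem \ref{thm.char}(a).

\section{Reformulation and proof of Theorem \ref{thm.main}}\label{sec.transfer}

We show that every statistic of $Y^\circ$ has a counterpart, computed from $Y$, with the same conditional mean and no larger conditional variance. Let $L^2(Y)$ be the space of complex, square integrable functions of $Y$. For deterministic $\omega\in L^2([0,T];\R^d)$, put $N=\int\omega\cdot dY$ and define
$$\chi_\omega=\exp\Big(i\int_0^T\omega\cdot dY^\circ\Big),\qquad
\tilde\chi_\omega=e^{-\|\omega\|^2/2}\,\mathcal E(iN)_T,$$
where $\mathcal E$ is the Dol\'eans-Dade exponential. Explicitly,
\begin{equation}\label{eq.doleans}
\tilde\chi_\omega=\exp\Big(iN_T+\tfrac12[N,N]^c_T-\tfrac12\|\omega\|^2\Big)\prod_{t\le T}(1+i\Delta N_t)e^{-i\Delta N_t}.
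\end{equation}

\begin{proposition}\label{prop.transfer}
Under Condition \ref{cond.noise} there is a unique bounded linear map $\T:L^2(Y^\circ)\to L^2(Y)$ with $\T\chi_\omega=\tilde\chi_\omega$ for all $\omega$. It takes real variables to real variables, and
\begin{equation}\label{eq.transfer}
E[\T g\,|\,\F_0]=E[g\,|\,\F_0],\qquad E\big[|\T g|^2\,\big|\,\F_0\big]\le E\big[|g|^2\,\big|\,\F_0\big].
\end{equation}
\end{proposition}

\begin{proof}
Consider finite sums $g=\sum_jc_j\chi_{\omega_j}$ and $\tilde g=\sum_jc_j\tilde\chi_{\omega_j}$. Set
$$b_j=c_j\exp\Big(i\int_0^T\omega_j\cdot h\,dt-\tfrac12\|\omega_j\|^2\Big),\qquad
\Lambda_{jk}(t)=\exp\Big(\int_t^T\omega_j\cdot\omega_k\,ds\Big).$$
The $b_j$ are bounded and $\F_0$-measurable. The matrix $\Lambda(t)$ is the entrywise exponential of a Gram matrix, so it is positive semidefinite. The Gaussian characteristic function gives
\begin{equation}\label{eq.gauss}
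E[g|\F_0]=\sum_jb_j,\qquad E[|g|^2|\F_0]=\sum_{j,k}b_j\bar b_k\Lambda_{jk}(0).
\end{equation}

Let $Z^j=\mathcal E(i\int\omega_j\cdot dM)$. The drift of $Y$ is continuous and has finite variation, so $\tilde g=\sum_jb_jZ^j_T$. Consider the nonnegative process
$$V_t=\sum_{j,k}b_jZ^j_t\,\overline{b_kZ^k_t}\,\Lambda_{jk}(t).$$
By the product rule, $V$ is a local martingale minus
$$\int_0^t\sum_{j,k}b_jZ^j_{s-}\,\overline{b_kZ^k_{s-}}\;\Lambda_{jk}(s)\;\omega_j(s)^\top(I-C_s)\,\omega_k(s)\,ds.$$
The integrand is nonnegative, because the entrywise product of two positive semidefinite matrices is positive semidefinite. Thus $V$ is a nonnegative local supermartingale with bounded initial value, and hence a supermartingale.

Applied to a sum with one term, this shows that $E|Z^j_\tau|^2\le e^{\|\omega_j\|^2}$ for all stopping times $\tau\le T$. So each local martingale $Z^j$ is a martingale, and $E[\tilde g|\F_0]=\sum_jb_j$. Also $E[|\tilde g|^2|\F_0]=E[V_T|\F_0]\le V_0$. Comparison with \eqref{eq.gauss} proves \eqref{eq.transfer} for finite sums. In particular, $g\mapsto\tilde g$ is well defined and is a contraction.

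By uniqueness of Fourier transforms, the $\chi_\omega$ with $\omega$ a step function span a dense subspace of $L^2(Y^\circ)$. The map therefore extends uniquely, and \eqref{eq.transfer} passes to $L^2$ limits. Finally, replacing $\omega$ by $-\omega$ conjugates both $\chi_\omega$ and $\tilde\chi_\omega$, so $\T$ commutes with conjugation.
\end{proof}

Acting coordinatewise, $\T$ extends to $\HH$-valued variables, and \eqref{eq.transfer} remains true.

\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{(Proof of (a))} Let $g=E[U|Y^\circ]$. Since $U$ is $\F_0$-measurable, expanding the square and using \eqref{eq.transfer} gives
$$\mmse(U|Y)\le E|U-\T g|^2\le E|U-g|^2.$$
It remains to write $\T g$ as a function of the path that does not depend on the noise. Choose finite sums $g_n$ of real and imaginary parts of the $\chi_\omega$, with step functions $\omega$ and coefficients in $\HH$, such that $E|g_n-g|^2\le4^{-n}$. This choice involves only the law of $(U,h)$.

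By \cite{Karandikar}, there is one measurable map on c\`adl\`ag paths that returns $[N,N]$ almost surely for every real semimartingale $N$. So \eqref{eq.doleans} shows that $\T g_n=G_n(Y)$ for measurable functions $G_n$ not depending on the noise. Let $G=\lim_nG_n$ where the limit exists, and $G=0$ elsewhere. For every allowed noise, $E|G_n(Y)-\T g|^2\le4^{-n}$, and hence $G(Y)=\T g$ almost surely.

\emph{(Proof of (b))} Mutual information is the supremum of its values over finite quantizations of $U$, so we may assume that $U$ takes finitely many values. Then $I(U;Y)$ is the entropy of $U$ plus $\sum_iE[\pi_i\log\pi_i]$. Fix $i$ and $c>0$. Conditioning on $Y$ and completing the square gives
\begin{equation}\label{eq.variational}
E\frac1{\pi_i+c}=\max_f\;E\big[2f-(1_{\{U=i\}}+c)f^2\big],
\end{equation}
where $f$ ranges over the real elements of $L^2(Y)$. The unique maximizer is $f=1/(\pi_i+c)$. The same formula holds for $Y^\circ$. Taking $f=\T\big(1/(\pi_i^\circ+c)\big)$ and using \eqref{eq.transfer} yields
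\begin{equation}\label{eq.resolvent}
E\frac1{\pi_i+c}\ge E\frac1{\pi^\circ_i+c}.
\end{equation}
For $0\le x\le1$,
$$x\log x=\int_0^\infty\Big(\frac c{x+c}-1+\frac x{1+c}\Big)dc,$$
and the integrand is nonpositive. Since $E\pi_i=E\pi_i^\circ$, it follows that
\begin{equation}\label{eq.gap}
I(U;Y)-I(U;Y^\circ)=\sum_i\int_0^\infty c\,\Big(E\frac1{\pi_i+c}-E\frac1{\pi_i^\circ+c}\Big)dc\ge0 .
\end{equation}

\emph{(Proof of (c))} An $(\F_t)$-Brownian motion is independent of $\F_0$, so it gives equality. Conversely, suppose equality holds. By \eqref{eq.gap} and continuity in $c$, \eqref{eq.resolvent} is an equality for every $c>0$. Uniqueness in \eqref{eq.variational} then gives
\begin{equation}\label{eq.functional}
\T\big(\varphi(\pi_1^\circ)\big)=\varphi(\pi_1)
\end{equation}
for $\varphi(x)=1/(x+c)$. These functions span a dense subspace of $C[0,1]$, since a signed measure annihilating them has all moments zero. So \eqref{eq.functional} holds for continuous $\varphi$. Taking expectations shows that $\pi_1$ and $\pi_1^\circ$ have the same law. By approximation in $L^2$ of that law, \eqref{eq.functional} holds for all bounded Borel $\varphi$.

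Let $\omega=h^1-h^0$ and $N=\int\omega\,dY$. By the Cameron--Martin formula, $\log(\pi_1^\circ/\pi_0^\circ)$ equals $\int_0^T\omega\,dY^\circ$ plus a constant. Thus $\chi_{\lambda\omega}=\varphi_\lambda(\pi_1^\circ)$ for a Borel function $\varphi_\lambda$ of modulus one, and \eqref{eq.functional} gives $|\tilde\chi_{\lambda\omega}|=1$. By \eqref{eq.doleans}, almost surely,
$$[N,N]_T^c-\|\omega\|^2+\lambda^{-2}\sum_{t\le T}\log\big(1+\lambda^2(\Delta N_t)^2\big)=0\qquad(\lambda=1,2,\dots).$$
The last term tends to zero as $\lambda\to\infty$, by dominated convergence. Hence $[N,N]^c_T=\|\omega\|^2$, and $N$ has no jumps. Since $C\le1$, the process $M$ almost surely has no jumps in the Lebesgue null set $\{\omega=0\}$. So $M$ is continuous, and $\int_0^T\omega_t^2C_t\,dt=\|\omega\|^2$ forces $C=1$ almost everywhere. L\'evy's characterization completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.main}]
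\emph{(Proof of (a))} The finite sums used above are also dense in $L^4$ of Wiener measure, again by uniqueness of Fourier transforms. Choose them so that $E|g_n(W)-g(W)|^4\le16^{-n}$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
$$E|g_n(Y^\circ)-g(Y^\circ)|^2\le4^{-n}e^{\|h\|^2/2}$$
for every deterministic $h$. So $G=\lim_nG_n$ represents $\T(g(Y^\circ))$ for all signals and noises at once, and \eqref{eq.transfer} gives the claim.

\emph{(Proof of (b))} Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, and let $G=G(Y)$ be the estimator of $e_U$ from Theorem \ref{thm.main}(a). Put
$$a_j=(1-|G-e_j|^2)_+=(2G_j-|G|^2)_+.$$
If exactly $k$ of these numbers are positive, their sum is at most $2\sqrt k\,|G|-k|G|^2\le1$. The decoder can therefore output each $j$ with probability at least $a_j$. Its probability of error is at most
$$E|G-e_U|^2\le\mmse(e_U|Y^\circ)=1-E|\pi^\circ|^2\le1-\big(E\max_j\pi_j^\circ\big)^2=1-(1-P_e)^2.\qedhere$$
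\end{proof}

\section{Proof of Theorem \ref{thm.char}}\label{sec.char}

\begin{proof}
\emph{(Proof of (a))} Necessity was shown in Section \ref{sec.jump}, so assume Condition \ref{cond.payoff}. After two reductions, we replace the increments of $Y$ by coin tosses, one at a time.

First, replace $U$, with probability $\theta$, by an independent uniform label. This changes $\pi$ to $(1-\theta)\pi+\theta\bar p$, where $\bar p$ is uniform, and it changes $\pi^\circ$ in the same way. Convexity bounds the new value of $E\Phi(\pi)$ from above by $(1-\theta)E\Phi(\pi)+\theta\Phi(\bar p)$. As $\theta\to0$, Fatou's lemma bounds the lower limit of the new value of $E\Phi(\pi^\circ)$ from below by the old one. We may therefore assume that $P(U=i\,|\,h,Y)\ge\eta>0$ for all $i$. Every posterior below then lies in the compact convex set $S_\eta=\{q\in S:\min_iq_i\ge\eta\}$.

For an observation $Z$ with posterior in $S_\eta$, put $J(Z)=E\Phi(P(U=\cdot\,|Z))$. By convexity,
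\begin{equation}\label{eq.J}
J(Z)=\sup_f\;E\,s(f(Z),U),\qquad s(q,i)=\Phi(q)+\Phi'(q)(e_i-q),
\end{equation}
where $f$ ranges over measurable maps into $S_\eta$. The function $s$ is bounded and continuous there. When $Z$ takes values in a Polish space, continuous maps $f$ give the same supremum. Three properties follow: $J$ cannot increase when $Z$ is replaced by a function of $Z$; it is Lipschitz in the law of $(U,Z)$ for total variation; and it is lower semicontinuous in that law for weak convergence.

Second, the law of $h$ is tight, and conditioning on an event determined by $h$ preserves all our assumptions. By the Lipschitz property, we may assume that $h$ lies in a fixed compact subset of $L^2$.

Let $\epsilon=T/n$, and for $1\le k\le n$ define
$$X_k=Y_{k\epsilon}-Y_{(k-1)\epsilon},\qquad a_k=\int_{(k-1)\epsilon}^{k\epsilon}h_t\,dt.$$
By the Cauchy--Schwarz inequality and compactness, there are constants $\delta_n\to0$ with
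\begin{equation}\label{eq.energy}
|a_k|^2\le\epsilon\delta_n^2,\qquad\sum_k|a_k|^2/\epsilon\le\|h\|^2.
\end{equation}
Given $\F_{(k-1)\epsilon}$, the vector $X_k$ has mean $a_k$ and second moment matrix at most $\epsilon'I$, where $\epsilon'=\epsilon(1+\delta_n^2)$. For large $n$, let $\xi_1,\dots,\xi_n\in\{-1,1\}^d$ be conditionally independent given $\F_T$, with
$$P(\xi_k=\xi\,|\,\F_T)=2^{-d}\big(1+\xi\cdot a_k/\sqrt\epsilon\,\big).$$
Put $Z_k=(X_1,\dots,X_k,\xi_{k+1},\dots,\xi_n)$.

To compare $Z_k$ with $Z_{k-1}$, fix a value of their common part $R=(X_1,\dots,X_{k-1},\xi_{k+1},\dots,\xi_n)$. Let
$$p=P(U=\cdot\,|R),\qquad\alpha_i=E[a_k|R,U=i],\qquad\bar\alpha=\sum_ip_i\alpha_i.$$
Let $w$ be the matrix with rows $p_i(\alpha_i-\bar\alpha)^\top$, and put $H=\Phi''(p)$ and $Q=\tr(w^\top Hw)$. The Frobenius norm of $w$ satisfies $|w|^2\le E[|a_k|^2|R]$. The $\xi_j$ are conditionally independent of $X_k$ given $\F_{(k-1)\epsilon}$, so
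$$E[X_k|R,U=i]=\alpha_i,\qquad E[X_kX_k^\top|R,U=i]\preceq\epsilon'I.$$

Let $q=P(U=\cdot\,|R,X_k)$. Then $E[(q-p)X_k^\top|R]=w$ and $E[q_iX_kX_k^\top|R]\preceq p_i\epsilon'I$. Apply Condition \ref{cond.payoff} with $v=w/\epsilon'$ and $x=X_k$ to get
\begin{equation}\label{eq.truestep}
E[D(q,p)|R]\ge\frac Q{\epsilon'}-\epsilon'\sum_ip_i\tr B_i\ge\frac Q{2\epsilon'}.
\end{equation}
For $\tilde q=P(U=\cdot\,|R,\xi_k)$, Bayes' formula gives
$$\tilde q-p=\frac{w\xi_k/\sqrt\epsilon}{1+\xi_k\cdot\bar\alpha/\sqrt\epsilon}.$$
Both $|w|/\sqrt\epsilon$ and $|\bar\alpha|/\sqrt\epsilon$ are at most $\delta_n$, and $E[\xi_k\xi_k^\top|R]=I$. Since $\Phi''$ is bounded and uniformly continuous on $S_\eta$, Taylor's formula yields
\begin{equation}\label{eq.coinstep}
E[D(\tilde q,p)|R]\le\frac Q{2\epsilon'}+\gamma_n\frac{|w|^2}\epsilon,
\end{equation}
where $\gamma_n\to0$ does not depend on $k$ or $R$.

Both $q$ and $\tilde q$ have conditional mean $p$. So \eqref{eq.truestep} and \eqref{eq.coinstep} give $J(Z_k)\ge J(Z_{k-1})-\gamma_nE|a_k|^2/\epsilon$. Summing over $k$ and using \eqref{eq.energy},
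$$J(Y)\ge J(Z_n)\ge J(Z_0)-\gamma_nE\|h\|^2.$$

Let $Y^n$ be the piecewise linear path with successive increments $\sqrt\epsilon\,\xi_k$. Given $\F_0$, these increments are independent, are bounded by $\sqrt{d\epsilon}$, and have means $a_k$ and covariances $\epsilon I-a_ka_k^\top$. By the functional central limit theorem for triangular arrays, $(U,Y^n)$ converges in law to $(U,Y^\circ)$. Hence $\liminf_nJ(Z_0)\ge\liminf_nJ(Y^n)\ge J(Y^\circ)$, which proves (a).

\emph{(Proof of (b))} We first show that Condition \ref{cond.payoff} is equivalent to the following property. For each $p\in(0,1)$ with $\Phi''(p)>0$ there is an affine function $\ell$, positive on $(0,1)$ and with $\ell(p)=1$, such that
\begin{equation}\label{eq.hyperbola}
D(q,p)\ge\frac{\Phi''(p)(q-p)^2}{2\ell(q)}\qquad(0<q<1).
\end{equation}
Given this property, regard $v$ as a row vector and choose the two matrices so that $qB_1+(1-q)B_2=\frac12\Phi''(p)\ell(q)v^\top v$. Then \eqref{eq.cond1} holds, and \eqref{eq.cond2} follows by maximizing over $x$. If $\Phi''(p)=0$, take $B_1=B_2=0$.

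Conversely, take $vx=x_1$ in Condition \ref{cond.payoff}, and let $x$ run along the first axis. This gives $D(q,p)\ge\Phi''(p)(q-p)x_1-b(q)x_1^2$, where $b$ is affine and nonnegative on $[0,1]$ and $b(p)\le\Phi''(p)/2$. Add a constant to $b$ so that $b(p)=\Phi''(p)/2$. Maximizing over $x_1$ gives \eqref{eq.hyperbola} with $\ell=b/b(p)$.

If $\ell(q)=1+\gamma(q-p)$, then $\gamma^2(q-p)^2/\ell(q)$ is the Taylor remainder of $1/\ell$ at $p$. This is the identity used for the jump terms in \cite{Hajek}. It shows that the right side of \eqref{eq.hyperbola} has second derivative $\Phi''(p)/\ell(q)^3$.

Let $k=(\Phi'')^{-1/3}$, a continuous map from $(0,1)$ to $(0,\infty]$. If $\Phi$ is affine, the property holds vacuously. If $k$ is finite and concave, let $k(p)\ell$ be a supporting line at $p$. Then $k(p)\ell\ge k>0$, so $\Phi''\ge\Phi''(p)/\ell^3$, and two integrations give \eqref{eq.hyperbola}.

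In the remaining case, $k$ is neither identically infinite nor finite and concave. Then there are points $a<c<b$ in $(0,1)$ and an affine function $L$ with $L(a)\le k(a)$, $L(b)\le k(b)$ and $L(c)>k(c)$. For small $\delta>0$, the function
$$k(q)-L(q)+\delta(q-a)(b-q)$$
has a negative minimum over $[a,b]$, attained at an interior point $p$. Thus $k(p)<\infty$, and near $p$,
$$k(q)\ge k(p)\ell_1(q)+\delta(q-p)^2$$
for an affine $\ell_1$ with $\ell_1(p)=1$. It follows that $\Phi''(q)<\Phi''(p)/\ell_1(q)^3$ for $q\ne p$ near $p$. Integrating twice,
$$D(q,p)<\frac{\Phi''(p)(q-p)^2}{2\ell_1(q)}$$
for such $q$. If \eqref{eq.hyperbola} held, we would have $\ell>\ell_1$ on both sides of $p$. This is impossible for affine functions that agree at $p$.
\end{proof}

Here are two applications of part (b).

\paragraph{Example 3: R\'enyi divergence.}
For $\alpha>0$, let $\Phi(q)=q^\alpha(1-q)^{1-\alpha}/(\alpha(\alpha-1))$ if $\alpha\ne1$, and $\Phi(q)=q\log(q/(1-q))$ if $\alpha=1$. Then $E\Phi(\pi)$ is a strictly increasing function of the R\'enyi divergence of order $\alpha$ between the two conditional laws of $Y$. In both cases,
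$$(\Phi'')^{-1/3}=q^{(2-\alpha)/3}(1-q)^{(1+\alpha)/3}.$$
For $\alpha\le2$ this is a weighted geometric mean, so it is concave. For $\alpha>2$ it is unbounded above, so it is not. Thus Brownian noise is least favorable exactly when $\alpha\le2$.

\paragraph{Example 4: Other powers of the error.}
Consider estimating $U\in\{0,1\}$ with loss $|U-\hat U|^r$, where $r>1$. With $s=1/(r-1)$, the payoff is $\Phi(q)=-(q^{-s}+(1-q)^{-s})^{-1/s}$, and $(\Phi'')^{-1/3}$ is a constant multiple of
$$\big(q(1-q)\big)^{(1-s)/3}\Big\{\big(q^s+(1-q)^s\big)^{1/s}\Big\}^{(2s+1)/3}.$$
This is a weighted geometric mean of concave functions if $s\le1$, and it is unbounded above if $s>1$. So for binary $U$, Brownian noise is least favorable exactly when $r\ge2$.

\section{Discrete time and Poisson channels}\label{sec.discrete}

The inequalities of Theorem \ref{thm.main} use only the two relations \eqref{eq.transfer}. These relations also identify the least informative channel in two other classes.

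\begin{proposition}\label{prop.other}
Let $U$ be $\F_0$-measurable. In each of the following cases, $I(U;Y)\ge I(U;Y^\circ)$. If $U$ is $\HH$-valued and square integrable, then also $\mmse(U|Y)\le\mmse(U|Y^\circ)$.\\
(a) $Y=(X_1,\dots,X_n)$ is a real adapted sequence with $E[X_k|\F_{k-1}]=h_k$ and $E[X_k^2|\F_{k-1}]\le1$, where the $h_k$ are $\F_0$-measurable. Given $\F_0$, the sequence $Y^\circ=(\xi_1,\dots,\xi_n)$ consists of independent signs with means $h_k$.\\
(b) $Y_t=\int_0^th_s\,ds+M_t$ is real, $h$ is bounded, nonnegative and $\F_0$-measurable, and $M$ is a c\`adl\`ag square integrable martingale with $M_0=0$ and $d\langle M,M\rangle_t=C_t\,dt$, where $C_t\le h_t$. Given $\F_0$, the process $Y^\circ$ is Poisson with intensity $h$.
\end{proposition}

\begin{proof}
\emph{(Proof of (a))} Take the two sequences conditionally independent given $\F_0$. A real function on $\{-1,1\}^n$ extends to a polynomial $g$ that is affine in each variable. Define $\T(g(Y^\circ))=g(Y)$, which is square integrable by successive conditioning. Replace $\xi_k$ by $X_k$ for $k=1,\dots,n$ in turn. Given $\F_{k-1}$ and the later signs, the $k$th replacement changes $A+B\xi_k$ into $A+BX_k$, with $A$ and $B$ fixed. This preserves the mean and does not increase the second moment, so \eqref{eq.transfer} holds.

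\emph{(Proof of (b))} For a real step function $\omega$, put $u=e^{i\omega}-1$, and let $\T$ send $\exp(i\int_0^T\omega\,dY^\circ)$ to $\mathcal E(\int u\,dY)_T$. In the proof of Proposition \ref{prop.transfer}, take
$$b_j=c_j\exp\Big(\int_0^Tu_jh\,dt\Big),\quad Z^j=\mathcal E\Big(\int u_j\,dM\Big),\quad\Lambda_{jk}(t)=\exp\Big(\int_t^Tu_j\bar u_kh\,ds\Big).$$
The Poisson characteristic functional gives \eqref{eq.gauss}. In the drift of $V$, the matrix $\omega_j^\top(I-C)\omega_k$ becomes $u_j\bar u_k(h-C)$, which is again positive semidefinite. The rest of that proof is unchanged.
\end{proof}

\section{Discussion}\label{sec.discussion}

In Hajek's problem a jump is valuable because it moves $Y$ a long way. Here a jump can cancel part of the signal only if its rate depends on the signal, and then the jump is itself evidence. Condition \ref{cond.payoff} says that the evidence is always worth at least as much as the cancellation. For the probability of error, $\Phi$ is piecewise linear, and extra evidence has no value once the decision is clear. The noise in Example 1 exploits this by revealing either everything or nothing.

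The martingale property cannot be replaced by a bound on the covariance of the noise. Let $U=\pm1$ with equal probabilities, $h\equiv\mu U$, and $\nu^2=\mu^2+1/T$. Let $Y_t=\nu\xi t$, where $\xi$ is a sign with $E[\xi|U]=\mu U/\nu$. Given $U$, the noise is centered, and $\int f\,dM$ has variance $(\int f)^2/T\le\|f\|^2$ for every deterministic $f$. Yet $\mmse(U|Y)=1/(1+\mu^2T)$. This is the error of the best linear estimator based on $Y^\circ$. It is strictly larger than $\mmse(U|Y^\circ)$, because the conditional mean $\tanh(\mu Y_T^\circ)$ is not linear.

Several questions remain open. We have not determined the best factor in Corollary \ref{cor.main}(b). The equality case of \eqref{eq.info} is settled only in the setting of Theorem \ref{thm.main}(c). For $m\ge3$, we do not know whether Condition \ref{cond.payoff} reduces to a local condition on $\Phi$. Signals that depend on past observations are not covered.

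\section{Related inequalities}\label{sec.related}

\subsection{Worst additive noise}

Among independent additive noises with a given covariance, Gaussian noise minimizes mutual information when the input is Gaussian; see Ihara \cite{Ihara} and Diggavi and Cover \cite{DC}. The corresponding statement for mean square error follows by using the linear estimator. Lapidoth \cite{Lapidoth} obtained the Gaussian rate in non-Gaussian noise using Gaussian codebooks and nearest neighbor decoding. Shomorony and Avestimehr \cite{SA} showed that Gaussian noise is worst for the capacity regions of networks with independent additive noise. These results choose or transform the input, whereas Theorem \ref{thm.main} and Corollary \ref{cor.main} hold for each given input on each finite interval.

For a given non-Gaussian input in discrete time, the worst noise is in general not Gaussian. Shamai and Verd\'u \cite{SV} determined it for binary inputs. The mean square problem was studied by Ernst, Kagan and Rogers \cite{EKR} and by Huang \cite{Huang}, and there the answer depends on the input. Under Condition \ref{cond.noise}, one noise is worst for all inputs.

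Inequality \eqref{eq.info} says that every channel in the class is \emph{less noisy} than the white Gaussian channel, in the sense of K\"orner and Marton \cite{KM}. The passage from quadratic inequalities to entropy through an integral representation, used in \eqref{eq.gap}, is due to Choi, Ruskai and Seneta \cite{CRS}. It was applied to the less noisy order by Makur and Polyanskiy \cite{MP}. For two hypotheses, that method reaches mixtures of hyperbolas, which are real analytic. The class in Theorem \ref{thm.char}(b) is larger.

\subsection{Bounds from two moments}

A discrete time form of the bound $1/(1+\mu a)$ goes back to Dubins and Savage \cite{DS}. Catoni \cite{Catoni} showed that a nonlinear estimator of a scalar mean has nearly Gaussian deviations under a variance bound alone; see van Parys and Zwart \cite{PZ} for recent optimality results. Quadratic bounds such as \eqref{eq.cond2} are the usual dual certificates in moment problems of this type.

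Nishiyama \cite{Nishiyama} found the range $-1\le\alpha\le2$ for a single observation. In that range, laws on two points minimize the $\alpha$-divergence among pairs with given means and variances. Concavity of $(\Phi'')^{-1/3}$ also appears in the work of Hansen and Tomiyama \cite{HT}, as the criterion for convexity on $2\times2$ Hermitian matrices.

Multiple integrals with respect to a martingale with $\langle M,M\rangle_t=t$ have the same covariances as multiple Wiener integrals; see Meyer \cite{Meyer} and \'Emery \cite{Emery}. Proposition \ref{prop.transfer} rests on this classical fact, together with the observation that the resulting map commutes with the addition of a signal. Related expansions were used by Kunisky \cite{Kunisky} to compare channels for low degree polynomial tests. The replacement of increments in Section \ref{sec.char} follows Lindeberg's method, and the factor two in Corollary \ref{cor.main}(b) arises as in the nearest neighbor bound of Cover and Hart \cite{CH}.

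\end{document}
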